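\documentclass[a4paper,12pt,reqno]{amsart}

\usepackage{amssymb,tikz}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\def\na{\overline{a}}
\def\nc{\overline{c}}
\def\nd{\overline{d}}

\begin{document}

\title[]{On the Bias Left by a Symmetrically Mismeasured Binary Confounder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that a binary confounder of a binary treatment and an outcome can be measured only through a non-differential binary proxy. Pe\~na (2021) proved that, under certain symmetry conditions and with no monotonicity assumption, the risk difference adjusted for the proxy lies between the crude and the true ones. We give a proof of a few lines that needs no case analysis and no auxiliary result. It shows more: adjusting multiplies the bias by an explicit factor in $[0,1]$, the same factor as in linear models. The method also gives a short proof of an inequality that Pe\~na established by computer algebra.
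\end{abstract}

\maketitle

\begin{figure}[t]
\begin{tikzpicture}[inner sep=1mm]
\node at (0,0) (A) {$A$};
\node at (2.4,0) (Y) {$Y$};
\node at (1.2,1.4) (C) {$C$};
\node at (3,1.4) (D) {$D$};
\path[->] (A) edge (Y);
\path[->] (C) edge node[left] {$\beta$} (A);
\path[->] (C) edge node[right] {$\gamma$} (Y);
\path[->] (C) edge node[above] {$\delta$} (D);
\end{tikzpicture}
\caption{Treatment $A$, outcome $Y$, latent confounder $C$ and proxy $D$. The edge labels are defined in Section \ref{sec:obs}.}\label{fig:graph}
\end{figure}

\section{Introduction}

Suppose that a binary treatment $A$ and an outcome $Y$ have a latent binary common cause $C$, as in Figure \ref{fig:graph}. In place of $C$ we record a binary proxy $D$, which is independent of $(A,Y)$ given $C$. We may adjust for $D$ or for nothing, and we want to know which choice better approximates the average causal effect of $A$ on $Y$.

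\citet{Greenland1980} argues that the adjusted estimate falls between the crude one and the truth. \citet{Ogburn2012} show that this can fail, and that it holds if $E[Y|A,C]$ moves with $C$ in the same direction in both treatment groups. \citet{Zhang2024} reprove and extend the latter result by covariance inequalities, still under monotonicity. \citet{Pena2020} finds a symmetric case where monotonicity can be dropped, and the main theorems of \citet{Pena2021} enlarge this case and remove every condition on the outcome. Further bias results appear in \citet{Penaetal2021} and \citet{Sjolander2022}, whose full texts we have not been able to consult.

In this paper, we simplify the proof of the main theorems of \citet{Pena2021}. The original proof, which is the only one we know, has eighteen numbered equations. It compares the adjusted effect with the true one through contrasts in $C$, compares it with the crude one through contrasts in $D$, and then matches the signs of the two kinds of contrast. We show instead that adjusting shrinks the bias in both treatment groups by one and the same factor. The bias of their difference then shrinks by that factor too, so no signs need to be tracked.

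Our tools are standard. Writing the bias in terms of $p(C|A,D)$ is a step in Pe\~na's proof, and \citet{Nab2020} do likewise for a model without interaction. Coding symmetric binary variables as $\pm 1$ is known to make them behave much like a linear system \citep{Wermuth2009}. The factor that we obtain is the one that \citet{Pearl2013} derives for linear models.

Section \ref{sec:obs} states the main result. Section \ref{sec:true} treats the asymmetric case, for which the original proof relies on a computer. Section \ref{sec:path} explains the agreement with linear models, and Section \ref{sec:discussion} concludes. The supplementary material contains all the proofs.

\section{Locating the Observed Risk Difference}\label{sec:obs}

We keep the notation of \citet{Pena2021}. The values of $A$, $C$ and $D$ are $a,\na$, $c,\nc$ and $d,\nd$, and the joint distribution has the form
\begin{equation}\label{eq:factorization}
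p(A,C,D,Y)=p(C)\,p(D|C)\,p(A|C)\,p(Y|A,C).
\end{equation}
The last factor is arbitrary, except that its mean $E[Y|A,C]$ is finite. The true, observed and crude risk differences adjust for $C$, for $D$ and for nothing, respectively:
\begin{align*}
RD_{true} &= \textstyle\sum_C \big(E[Y|a,C]-E[Y|\na,C]\big)\,p(C),\\
RD_{obs} &= \textstyle\sum_D \big(E[Y|a,D]-E[Y|\na,D]\big)\,p(D),\\
RD_{crude} &= E[Y|a]-E[Y|\na].
\end{align*}
The first is the average causal effect \citep[Theorem 3.3.2]{Pearl2009}. Throughout, all four values of $(A,D)$ have positive probability, as the definition of $RD_{obs}$ requires. The result that we set out to prove is the following.

\begin{theorem}[Pe\~na, 2021, Theorems 2 and 3]\label{the:pena}
Assume that $p(c)=0.5$, $p(a|c)=p(\na|\nc)$ and $p(d|c)=p(\nd|\nc)$. If $p(a|c)$ and $p(d|c)$ are both at least $0.5$ or both at most $0.5$, then $RD_{obs}$ belongs to the closed interval with endpoints $RD_{true}$ and $RD_{crude}$.
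\end{theorem}

Write $\Delta_A=E[Y|A,c]-E[Y|A,\nc]$, and measure the strengths of the three edges out of $C$ by
\[
\beta=p(a|c)-p(a|\nc), \qquad \delta=p(d|c)-p(d|\nc), \qquad \gamma=\frac{\Delta_a+\Delta_{\na}}{2}.
\]
We prove Theorem \ref{the:pena} in the following sharper form.

\begin{theorem}\label{the:main}
Assume that $p(c)=0.5$, $p(a|c)=p(\na|\nc)$ and $p(d|c)=p(\nd|\nc)$. Then
\[
RD_{crude}=RD_{true}+\beta\gamma \quad\text{and}\quad RD_{obs}=RD_{true}+\lambda\beta\gamma,
\]
where $\lambda=(1-\delta^2)/(1-\beta^2\delta^2)\in[0,1]$.
\end{theorem}

Thus $RD_{obs}=(1-\lambda)RD_{true}+\lambda RD_{crude}$ is a convex combination, which gives Theorem \ref{the:pena}. It does not matter on which side of $0.5$ the probabilities $p(a|c)$ and $p(d|c)$ fall.

For example, let $C$ be a trait of half the population, and let $D$ be a test for it with sensitivity and specificity $0.9$. If $90\%$ of the people with the trait and $10\%$ of the others are treated, then $\beta=\delta=0.8$ and $\lambda\approx 0.61$. Adjusting for the test leaves $61\%$ of the bias, whatever the outcome.

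\begin{corollary}\label{cor:order}
In the setting of Theorem \ref{the:main}, $RD_{crude}\geq RD_{obs}\geq RD_{true}$ if $\beta\gamma\geq 0$, and $RD_{crude}\leq RD_{obs}\leq RD_{true}$ if $\beta\gamma\leq 0$.
\end{corollary}

This contains Corollaries 4 and 5 of \citet{Pena2021}, whose hypotheses fix the signs of $\beta$ and $\gamma$.

\subsection{Random Parameterizations}

\citet{Pena2021} observes in simulations that $RD_{obs}$ moves towards $RD_{true}$ as the Youden index of the proxy grows, but that it is usually nearer to $RD_{crude}$. Theorem \ref{the:main} accounts for both findings. The Youden index is $\delta$, and $\lambda$ is non-increasing in $\delta^2$. The second finding can be made exact.

\begin{corollary}\label{cor:random}
In the setting of Theorem \ref{the:main}, let $p(a|c)$ and $p(d|c)$ be independent and uniform on $[0.5,1]$, and let $\gamma\neq 0$ almost surely. Then $RD_{obs}$ is nearer to $RD_{crude}$ than to $RD_{true}$ with probability $\pi/4$.
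\end{corollary}

\section{Bounding the True Risk Difference without Symmetry}\label{sec:true}

When the symmetries are relaxed to inequalities, \citet{Pena2021} shows that the two approximations can still be placed on a known side of the truth.

\begin{theorem}[Pe\~na, 2021, Theorems 9 and 10]\label{the:pena2}
Assume that $p(c)=0.5$, $p(\na|\nc)\geq p(a|c)\geq 0.5$ and $p(\nd|\nc)\geq p(d|c)\geq 0.5$. Then $RD_{crude}$ and $RD_{obs}$ are upper bounds on $RD_{true}$ if $\Delta_a\geq-\Delta_{\na}\geq 0$, and lower bounds if $\Delta_a\leq-\Delta_{\na}\leq 0$. If instead $p(c)=0.5$, $p(a|c)\leq p(\na|\nc)\leq 0.5$ and $p(d|c)\leq p(\nd|\nc)\leq 0.5$, then upper and lower are interchanged.
\end{theorem}

The key inequality in the original proof is verified with \texttt{Mathematica}. The calculation behind Theorem \ref{the:main} lets us prove it by hand, and under weaker assumptions.

\begin{theorem}\label{the:asym}
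Assume that $p(c)=0.5$, $p(a)\leq 0.5$, $p(d)\leq 0.5$ and $\beta\delta\geq 0$. Then $RD_{crude}$ and $RD_{obs}$ are upper bounds on $RD_{true}$ if $\beta\Delta_a\geq-\beta\Delta_{\na}\geq 0$, and lower bounds if $\beta\Delta_a\leq-\beta\Delta_{\na}\leq 0$.
\end{theorem}

To recover Theorem \ref{the:pena2}, observe that $p(a|c)\leq p(\na|\nc)$ is equivalent to $p(a)\leq 0.5$ when $p(c)=0.5$, and similarly for $D$. Moreover, $\beta,\delta\geq 0$ in the first case of that theorem and $\beta,\delta\leq 0$ in the second.

\section{Comparison with Path Diagrams}\label{sec:path}

Read Figure \ref{fig:graph} as a linear structural equation model with standardized variables and path coefficients $\beta$, $\gamma$ and $\delta$. According to \citet[Section 3.11]{Pearl2013}, the regression coefficient of $Y$ on $A$ has bias $\beta\gamma$, which becomes $\beta\gamma(1-\delta^2)/(1-\beta^2\delta^2)$ when $D$ is added to the regression. \citet[Theorem 13]{Pena2021} uses these formulas to treat continuous variables separately.

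Theorem \ref{the:main} says that the symmetric binary model obeys the same formulas, even if $A$ and $C$ interact in their effect on $Y$. The reason is Equation \ref{eq:linear} below. With the $\pm 1$ coding, $E[C|A,D]$ is exactly linear in $A$ and $D$. It therefore equals the least squares regression, which depends only on the correlations, and these are the same in the two models. Our proof does not use Pearl's result.

\section{Discussion}\label{sec:discussion}

With a binary confounder, the bias in each treatment group is the product of an outcome slope and an imbalance in the mean of $C$. Monotonicity makes the two groups contribute to the total bias with the same sign, so it is enough that each imbalance shrinks. Symmetry makes the two imbalances shrink by a common factor, so the signs are irrelevant. The symmetry conditions involve the latent variable, and our proof does not make them any easier to verify. Where they are credible, it tells how much of the bias the adjustment removes.

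\section*{Supplementary Material: Proofs}

\setcounter{theorem}{1}
\begin{theorem}
Assume that $p(c)=0.5$, $p(a|c)=p(\na|\nc)$ and $p(d|c)=p(\nd|\nc)$. Then
\[
RD_{crude}=RD_{true}+\beta\gamma \quad\text{and}\quad RD_{obs}=RD_{true}+\lambda\beta\gamma,
\]
where $\lambda=(1-\delta^2)/(1-\beta^2\delta^2)\in[0,1]$.
\end{theorem}

\begin{proof}
Code $a,c,d$ as $1$ and $\na,\nc,\nd$ as $-1$, so that $A^2=C^2=D^2=1$. By Equation \ref{eq:factorization} and the assumptions,
\[
8\,p(A,C,D)=(1+\beta AC)(1+\delta DC)=(1+\beta\delta AD)+(\beta A+\delta D)\,C.
\]
Hence $E[C]=E[D]=0$, $E[C|A]=\beta A$ and $1+\beta\delta AD=4p(A,D)>0$. In particular $\beta^2\delta^2<1$, and $\lambda\in[0,1]$ because $\beta^2,\delta^2\leq 1$. Moreover,
\begin{equation}\label{eq:linear}
E[C|A,D]=\frac{\beta A+\delta D}{1+\beta\delta AD}=\lambda\beta A+\frac{\delta(1-\beta^2)}{1-\beta^2\delta^2}\,D,
\end{equation}
where we multiplied numerator and denominator by $1-\beta\delta AD$. Since $C$ is binary and $Y$ is independent of $D$ given $(A,C)$, there are numbers $u_a$ and $u_{\na}$ such that
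\begin{equation}\label{eq:outcome}
E[Y|A,C,D]=E[Y|A,C]=u_A+\tfrac12\Delta_A C.
\end{equation}
Therefore, for each value of $A$,
\begin{align*}
\textstyle\sum_C E[Y|A,C]\,p(C)&=u_A,\\
E[Y|A]&=u_A+\tfrac12\Delta_A\,\beta A,\\
\textstyle\sum_D E[Y|A,D]\,p(D)&=u_A+\tfrac12\Delta_A\,\lambda\beta A,
\end{align*}
where the last line uses Equation \ref{eq:linear} and $E[D]=0$. Subtracting each line at $A=-1$ from the same line at $A=1$ gives the result.
\end{proof}

\begin{corollary}
In the setting of Theorem \ref{the:main}, $RD_{crude}\geq RD_{obs}\geq RD_{true}$ if $\beta\gamma\geq 0$, and $RD_{crude}\leq RD_{obs}\leq RD_{true}$ if $\beta\gamma\leq 0$.
\end{corollary}

\begin{proof}
The number $\lambda\beta\gamma$ lies between $0$ and $\beta\gamma$.
\end{proof}

\begin{corollary}
In the setting of Theorem \ref{the:main}, let $p(a|c)$ and $p(d|c)$ be independent and uniform on $[0.5,1]$, and let $\gamma\neq 0$ almost surely. Then $RD_{obs}$ is nearer to $RD_{crude}$ than to $RD_{true}$ with probability $\pi/4$.
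\end{corollary}

\begin{proof}
The pair $(\beta,\delta)$ is uniform on $[0,1]^2$, and $\beta\gamma\neq 0$ almost surely. The event in question is then $\lambda>1/2$, that is, $\delta^2(2-\beta^2)<1$. Its probability is $\int_0^1(2-\beta^2)^{-1/2}\,\mathrm{d}\beta=\arcsin(1/\sqrt2)=\pi/4$.
\end{proof}

\setcounter{theorem}{5}
\begin{theorem}
Assume that $p(c)=0.5$, $p(a)\leq 0.5$, $p(d)\leq 0.5$ and $\beta\delta\geq 0$. Then $RD_{crude}$ and $RD_{obs}$ are upper bounds on $RD_{true}$ if $\beta\Delta_a\geq-\beta\Delta_{\na}\geq 0$, and lower bounds if $\beta\Delta_a\leq-\beta\Delta_{\na}\leq 0$.
\end{theorem}

\begin{proof}
Exchanging the names $c$ and $\nc$ negates $\beta$, $\delta$, $\Delta_a$ and $\Delta_{\na}$, which leaves the statement unchanged. So we may take $\beta,\delta\geq 0$. Keep the $\pm1$ coding. Then $E[A|C]=m+\beta C$ with $m=E[A]\leq 0$. Define three functions of $D$:
\[
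M=E[C|D], \qquad V=1-M^2, \qquad T=E[A|D]=m+\beta M.
\]
Here $E[M]=0$, $V\geq 0$, and $|T|<1$ because $p(A,D)>0$. From
\[
4\,p(A,C|D)=(1+MC)(1+mA+\beta AC)=(1+AT)+(M+mAM+\beta A)\,C
\]
we obtain
\[
E[C|A,D]=\frac{M+mAM+\beta A}{1+AT}=M+\frac{\beta AV}{1+AT}.
\]
Equation \ref{eq:outcome} does not depend on symmetry. Averaging over $p(D)$ and subtracting as before, we get
\begin{equation}\label{eq:bias}
RD_{obs}-RD_{true}=\tfrac12\big(K_a\,\beta\Delta_a+K_{\na}\,\beta\Delta_{\na}\big),
\end{equation}
where $K_a=E[V/(1+T)]$ and $K_{\na}=E[V/(1-T)]$ are non-negative. Both claims about $RD_{obs}$ follow from Equation \ref{eq:bias} if $K_a\geq K_{\na}$. Without conditioning on $D$, the same calculation has $M=0$, $V=1$ and $T=m$. It gives Equation \ref{eq:bias} for $RD_{crude}$ with coefficients $1/(1+m)\geq 1/(1-m)>0$, which proves the claims about $RD_{crude}$.

It remains to show that $K_a\geq K_{\na}$, which is the step that \citet{Pena2021} does by computer. We have $K_{\na}-K_a=2E[WT]$, where
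\[
W=\frac{V}{1-T^2}=\frac{V}{\beta^2V+N} \quad\text{and}\quad N=1-m^2-\beta^2-2m\beta M.
\]
Note that $N=E[1-(m+\beta C)^2\,|\,D]\geq 0$. Since $p(d)M(d)=\delta/2=-p(\nd)M(\nd)$ and $p(d)\leq p(\nd)$, we have $M(d)\geq|M(\nd)|$. As $m\leq 0\leq\beta$, this implies
\[
V(d)\leq V(\nd), \qquad N(d)\geq N(\nd), \qquad T(d)\geq T(\nd).
\]
The first two inequalities give $V(d)N(\nd)\leq V(\nd)N(d)$, that is, $W(d)\leq W(\nd)$. Consequently,
\[
E[WT]=m\,E[W]+p(d)p(\nd)\big(W(d)-W(\nd)\big)\big(T(d)-T(\nd)\big)\leq 0,
\]
where the second term is the covariance of $W$ and $T$.
\end{proof}

\begin{thebibliography}{11}

\bibitem[Greenland(1980)]{Greenland1980}
S.~Greenland.
\newblock The Effect of Misclassification in the Presence of Covariates.
\newblock \emph{American Journal of Epidemiology}, 112(4):564--569, 1980.

\bibitem[Nab et~al.(2020)]{Nab2020}
L.~Nab, R.~H.~H. Groenwold, M.~van Smeden, and R.~H. Keogh.
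\newblock Quantitative Bias Analysis for a Misclassified Confounder: A Comparison Between Marginal Structural Models and Conditional Models for Point Treatments.
\newblock \emph{Epidemiology}, 31(6):796--805, 2020.

\bibitem[Ogburn and VanderWeele(2012)]{Ogburn2012}
E.~L. Ogburn and T.~J. VanderWeele.
\newblock On the Nondifferential Misclassification of a Binary Confounder.
\newblock \emph{Epidemiology}, 23(3):433--439, 2012.

\bibitem[Pearl(2009)]{Pearl2009}
J.~Pearl.
\newblock \emph{Causality: Models, Reasoning, and Inference}.
\newblock Cambridge University Press, 2009.

\bibitem[Pearl(2013)]{Pearl2013}
J.~Pearl.
\newblock Linear Models: A Useful ``Microscope'' for Causal Analysis.
\newblock \emph{Journal of Causal Inference}, 1:155--170, 2013.

\bibitem[Pe\~na(2020)]{Pena2020}
J.~M. Pe\~na.
\newblock On the Monotonicity of a Nondifferentially Mismeasured Binary Confounder.
\newblock \emph{Journal of Causal Inference}, 8:150--163, 2020.

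\bibitem[Pe\~na(2021)]{Pena2021}
J.~M. Pe\~na.
\newblock On the Non-Monotonicity of a Non-Differentially Mismeasured Binary Confounder.
\newblock arXiv:2101.08007, 2021.

\bibitem[Pe\~na et~al.(2021)]{Penaetal2021}
J.~M. Pe\~na, S.~Balgi, A.~Sj\"olander, and E.~E. Gabriel.
\newblock On the Bias of Adjusting for a Non-Differentially Mismeasured Discrete Confounder.
\newblock \emph{Journal of Causal Inference}, 9:229--249, 2021.

\bibitem[Sj\"olander et~al.(2022)]{Sjolander2022}
A.~Sj\"olander, J.~M. Pe\~na, and E.~E. Gabriel.
\newblock Bias Results for Nondifferential Mismeasurement of a Binary Confounder.
\newblock \emph{Statistics \& Probability Letters}, 186:109474, 2022.

\bibitem[Wermuth et~al.(2009)]{Wermuth2009}
N.~Wermuth, G.~M. Marchetti, and D.~R. Cox.
\newblock Triangular Systems for Symmetric Binary Variables.
\newblock \emph{Electronic Journal of Statistics}, 3:932--955, 2009.

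\bibitem[Zhang and Lee(2024)]{Zhang2024}
J.~Zhang and J.~Lee.
\newblock A General Condition for Bias Attenuation by a Nondifferentially Mismeasured Confounder.
\newblock arXiv:2409.12928, 2024.

\end{thebibliography}

\end{document}
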